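# Nearly Optimal Resolution for Quantized Inference of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantized inference replaces each of the $N$ sampled variables of a probabilistic program by $M$ weighted nodes and evaluates the program's density on the resulting grid. Its convergence analysis makes $M$ depend on the smoothness of the density, the size of the domain and the evidence. We show that the best grid needs none of these parameters. Every integrable density has a grid with $M=O(\sqrt N\log^2(2d)/\varepsilon^2)$ that answers any $d$ given bounded queries within $\varepsilon$. This is optimal up to logarithmic factors. For large $N$ and $N^{-1/2}\le\varepsilon\le10^{-6}$, we give a polynomial-size program on which every grid needs $M=\Omega(\sqrt N/\varepsilon^2)$ to approximate all pairwise marginals in Kolmogorov-Smirnov distance. For programs of bounded treewidth and marginals of bounded dimension, $M=\operatorname{polylog}(N/\varepsilon)/\varepsilon^2$ suffices. The upper bounds are existence theorems: they choose nodes and weights with knowledge of the posterior.

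## 1 Introduction

Probabilistic programs with continuous variables rarely have posteriors in closed form. One remedy is to give each variable finitely many values and sum where one would integrate. The AQUA system of Huang, Dutta and Misailovic [1] does this with an *Interval Cube*, which lists intervals for each variable, and a *Density Cube*, which holds the density at every combination of them. The product structure lets statements run as tensor operations and lets local variables be summed out early.

The cost is governed by the *resolution* $M$, the number of intervals per variable. AQUA's convergence theorem assumes a Lipschitz density on a bounded box. Its error bound grows with the Lipschitz constant, the size of the box and the reciprocal of the evidence. The experiments in [1] are accurate on discontinuous programs that the theorem excludes, and they rely on adapting the intervals to the posterior. *How fine must a cube be when it is adapted as well as possible, and which properties of the program determine the answer?*

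Without the product structure, $O(\log(2d)/\varepsilon^2)$ posterior samples answer $d$ queries, whatever the program. But the grid spanned by $M$ samples can have $M^N$ points, and the additional points may carry nearly all of its mass. Two elementary arguments get around this. Carathéodory's theorem, applied to one axis at a time, gives $M=d+1$. Resampling one axis at a time from its current marginal gives $M=O(N\log(2d)/\varepsilon^2)$, by Azuma's inequality. Neither bound is sublinear in $N$ for the pairwise marginals.

**The Square-Root Law.** We prove that the worst-case resolution for pairwise marginals is $\sqrt N/\varepsilon^2$, up to a squared logarithm, for large $N$ and $N^{-1/2}\le\varepsilon\le10^{-6}$. The upper bound rests on a dichotomy. An axis with many nodes can be reweighted either with very little effect on the queries, or with an effect that is paid for by a drop in the entropy of their second-moment matrix. That entropy is only logarithmic to begin with. The lower bound uses a program in which every coarse axis removes some posterior variance that no other axis can restore.

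**Example.** Consider a time series with observations `Y`:

```
x[1] ~ Uniform(0,1)
for (i in 2..N) {
  x[i] ~ Normal(F(x[i-1]), s)
  observe(Normal(G(x[i]), s), Y[i]) }
```

The functions `F` and `G` may be discontinuous or chaotic, `s` may be tiny, and the data may be very improbable. Still, some cube with $O(\log^6(2N/\varepsilon)/\varepsilon^2)$ nodes per variable approximates the joint distribution function of every pair of states within $\varepsilon$. With arbitrary further factors coupling the states, $O(\sqrt N\log^2(2N/\varepsilon)/\varepsilon^2)$ nodes suffice.

**Contributions.** We prove three main results.

- **Universal Upper Bound:** For every integrable density and $d$ bounded queries, resolution $O(\sqrt N\log^2(2d)/\varepsilon^2)$ suffices (Theorem 4).
- **Bound for Structured Programs:** For treewidth $w$ and $d$ bounded queries on at most $k$ variables each, resolution $O((w+1)k^2\log^4(2N)\log^2(2d)/\varepsilon^2)$ suffices (Theorem 6).
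- **Nearly Matching Lower Bound:** For large $N$ and $N^{-1/2}\le\varepsilon\le10^{-6}$, the pairwise marginals of some polynomial-size Lipschitz program need resolution $\Omega(\sqrt N/\varepsilon^2)$. This holds for all nodes, weights and per-variable interpolation rules (Theorem 9).

These results describe what cubes can represent. Our constructions use exact posterior expectations, and we do not claim an efficient way to find the cubes. Approximate inference is NP-hard already for hybrid polytrees [2].

## 2 Preliminaries

**Programs and Densities.** A program with $N$ sampled variables denotes a Borel function $f:\mathbb R^N\to[0,\infty)$ with $0<\int f<\infty$, its unnormalized density. The posterior is $\pi=f\,dx/\int f$. The upper bounds assume no further regularity. A *query* is a Borel function $g:\mathbb R^N\to[-1,1]$, and $\rho(g)$ is its mean under a distribution $\rho$.

**Comparing Distributions.** The Kolmogorov-Smirnov error on marginals of dimension at most $k$ is
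$$\mathrm{KS}_k(\rho,\pi)=\max_{|I|\le k}\ \sup_{t\in\mathbb R^I}\big|\rho(x_I\le t)-\pi(x_I\le t)\big|.$$
Throughout, $0<\varepsilon\le1$ and $1\le k\le N$. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $[n]=\{1,\dots,n\}$.

## 3 Inference with Thinned Cubes

### 3.1 Notation and Basic Definitions

**Definition 1 (Cube)** A *cube* is a tuple $\nu=(\nu_1,\dots,\nu_N)$ of finitely supported positive measures on $\mathbb R$ with $Z_\nu=\sum_xf(x)\prod_i\nu_i(x_i)>0$. The atoms of $\nu_i$ are the *nodes* of axis $i$. The *resolution* is the largest number of nodes on an axis. The cube's posterior is
$$\pi_\nu(x)=Z_\nu^{-1}f(x)\prod_i\nu_i(x_i).$$

**Definition 2 (Decoding)** A *decoding* assigns a distribution on $\mathbb R$ to each node of each axis. The *decoded posterior* draws $x$ from $\pi_\nu$ and independently replaces each $x_i$ by a draw from its assigned distribution.

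In AQUA the nodes are the lower endpoints of the intervals, the weights are their lengths, and the decoding is uniform on each interval. Conversely, any cube can be written with intervals $[a,a+\delta\nu_i(a)]$, which need not be equal or adjacent. The distribution functions of $\pi$ are uniformly continuous, so as $\delta\to0$ this decoding adds only $o(1)$ to the error $\mathrm{KS}_k$.

**Definition 3 (Reweighting)** Let $\rho=\pi_\nu$, and let $p$ be a probability vector on the nodes $a$ of axis $i$ with $\rho(x_i=a)>0$. *Reweighting* by $p$ replaces $\nu_i(a)$ by $\nu_i(a)p_a/\rho(x_i=a)$ and keeps only the nodes with $p_a>0$. The new cube has posterior
$$\rho_p=\sum_ap_a\,\rho(\,\cdot\mid x_i=a),$$
which is linear in $p$.

We first reduce to a finite problem.

**Lemma 1 (Exact Cube)** For any $d$ queries there is a cube of resolution at most $d+1$ with $\pi_\nu(g)=\pi(g)$ for each of them.

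*Proof of Lemma 1* By the Richter-Tchakaloff theorem [3], the integrals of $d+1$ integrable functions are reproduced by a positive measure with at most $d+1$ atoms, lying in any prescribed set of full measure. Start with Lebesgue measure on each axis. For $i=1,\dots,N$, integrate $f$ and the $d$ functions $fg$ over the other axes against their current measures. This gives $d+1$ integrable functions of $x_i$, defined and finite almost everywhere. Replace the measure on axis $i$ by the atomic measure from the theorem. By Fubini's theorem, each step preserves the integrals of $f$ and of every $fg$. □

### 3.2 Analysis

List each query together with its negative, which gives $D=2d$ signed queries. Put $\tau=1/D$ and $L=\log(1+D)>1$, and fix $\lambda\ge1$. For a strictly positive probability vector $r$ on the signed queries, let
$$G_r(x)=\big(\sqrt{r_g}\,g(x)\big)_g\in\mathbb R^D,\qquad S(\rho,r)=\rho\big(G_rG_r^{\top}\big).$$
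Since $|G_r|\le1$, the matrix $S(\rho,r)$ is positive semidefinite with trace at most 1. Define
$$h(t)=\int_0^t\log\frac{1+\tau}{y+\tau}\,dy .$$
On $[0,1]$ we have $0\le h'\le L$. Hence $\operatorname{tr}h(S)$, a regularized von Neumann entropy, lies in $[0,L]$.

**Definition 4 (Potential)** Let
$$\Phi(\rho,r)=\log\sum_g\frac{e^{\lambda(\rho(g)-\pi(g))}}{r_g}+\frac1L\operatorname{tr}h\big(S(\rho,r)\big),\qquad\Phi(\rho)=\min_r\Phi(\rho,r).$$

The minimum is attained, because the first term tends to infinity at the boundary of the simplex, uniformly in $\rho$. Since $r_g\le1$,
$$\Phi(\rho)\ge\lambda\max_g|\rho(g)-\pi(g)|.\tag{1}$$

**Algorithm.** For a target resolution $M$, put
$$H(p)=\frac1M\sum_a\log(1+Mp_a)\in[0,1],\qquad\beta=\frac{24000\,\lambda^4L}{M^2}.$$
Algorithm 1 imposes no constraint on the number of nodes. We will show that its minimizers are sparse.

> **Algorithm 1** Cube Thinning
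> 1. Let $\nu$ be the cube of Lemma 1.
> 2. For $i=1,\dots,N$: set $\rho=\pi_\nu$, choose $(p,r)$ minimizing $\Phi(\rho_p,r)+\beta H(p)$, where $p$ ranges over the reweightings of axis $i$, and reweight that axis by $p$.
> 3. Return $\nu$.

### 3.3 Formal Guarantee of Accuracy

Let $P$ be positive definite with eigenvalues $\mu_j$. For a symmetric matrix $B$, written in an eigenbasis of $P$, define
$$\Gamma_P(B)=\sum_{j,l}\frac{2B_{jl}^2}{\mu_j+\mu_l}.$$
The next lemma is the dichotomy described in Section 1.

**Lemma 2 (Cheap Direction)** Let $n\ge2$ and $0<\alpha\le1$, and let $P\succ0$ have trace at most 2. Let $m_1,\dots,m_n\in\mathbb R^D$, and let $S_1,\dots,S_n$ be symmetric matrices with $S_a\succeq m_am_a^\top$ and $\operatorname{tr}S_a\le1$. Write $m(z)=\sum_az_am_a$ and $S(z)=\sum_az_aS_a$. Then some $z\ne0$ with $\sum_az_a=0$ satisfies
$$|m(z)|^2\le\alpha\,\Gamma_P(S(z))+\frac{324}{\alpha n}|z|^2 .$$

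*Proof of Lemma 2* Let $\mathcal Z=\{z:\sum_az_a=0\}$. We may assume that $|m(z)|^2>\alpha\Gamma_P(S(z))$ for all nonzero $z\in\mathcal Z$, since otherwise we are done. Then $m$ is injective on $\mathcal Z$. The rule $A(m(z))=S(z)$ therefore defines a linear map on $m(\mathcal Z)$ with
$$\Gamma_P(Av)\le|v|^2/\alpha.\tag{2}$$

*An extremal distribution.* For a probability vector $q$, let $C_q$ be the covariance of $m_a$ when $a\sim q$. Choose $q$ to maximize $\Lambda=\operatorname{tr}C_q^{1/2}$. Write $\mathbb E$ for the mean over $a\sim q$, and put $C=C_q$, $\bar m=\mathbb Em_a$ and $\bar S=\mathbb ES_a$.

The range of $C_{q'}$ is the same for all $q'$ with the same support as $q$, so the objective is smooth on that face of the simplex. We take inverses on this range. Moving $q$ towards a point $a$ of its support changes $C$ at the rate $(m_a-\bar m)(m_a-\bar m)^\top-C$. With $\xi_a=C^{-1/2}(m_a-\bar m)$, stationarity gives
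$$\langle m_a-\bar m,\xi_a\rangle=\Lambda\qquad(a\in\operatorname{supp}q).\tag{3}$$
Moreover, $\mathbb E\,\xi_a\xi_a^\top$ is the orthogonal projection onto the range of $C$. Hence $\mathbb E\,\xi_a^\top P\xi_a\le2$, and the set $U=\{a\in\operatorname{supp}q:\xi_a^\top P\xi_a\le4\}$ has $q(U)\ge1/2$.

*Quadratic forms on $U$.* For symmetric $B$, solve $PY+YP=B$. In the eigenbasis $Y_{jl}=B_{jl}/(\mu_j+\mu_l)$, so $\operatorname{tr}(YPY)=\Gamma_P(B)/4$. Since $\xi^\top B\xi=2\langle P^{1/2}\xi,P^{1/2}Y\xi\rangle$, the Cauchy-Schwarz inequality gives
$$\mathbb E\big[\mathbf 1_U(\xi_a^\top B\xi_a)^2\big]\le16\operatorname{tr}(YPY)=4\,\Gamma_P(B).\tag{4}$$

*Bounding $\Lambda$.* By (3) and $S_a\succeq m_am_a^\top$, we have $\Lambda^2\le2\xi_a^\top S_a\xi_a+2\langle\bar m,\xi_a\rangle^2$. Multiply by $\mathbf 1_U$ and take means. As $\operatorname{tr}\bar S\le1$ and $|\bar m|\le1$,
$$\Lambda^2/2\le2\,\mathbb E\big[\mathbf 1_U\,\xi_a^\top(S_a-\bar S)\xi_a\big]+4.$$
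Write $C=\sum_jc_je_je_j^\top$ with $c_j>0$ and orthonormal $e_j$. Then
$$S_a-\bar S=A(m_a-\bar m)=\sum_j\sqrt{c_j}\,\langle\xi_a,e_j\rangle\,Ae_j .$$
Each $\langle\xi_a,e_j\rangle$ has second moment 1. By Cauchy-Schwarz, (4) and (2), the last mean is at most $\sum_j\sqrt{c_j}\cdot2/\sqrt\alpha=2\Lambda/\sqrt\alpha$. Thus $\Lambda^2\le8\Lambda/\sqrt\alpha+8$, which implies $\Lambda\le9/\sqrt\alpha$.

*The direction.* For uniform $q'$, the quantity $\sqrt n\operatorname{tr}C_{q'}^{1/2}$ is the sum of the $n-1$ singular values of $m$ on $\mathcal Z$. By maximality of $\Lambda$, the smallest of them is at most $\sqrt n\,\Lambda/(n-1)\le18/\sqrt{\alpha n}$. Take $z$ to be a corresponding singular vector. □

**Lemma 3 (Thinning Error)** Iteration $i$ of Algorithm 1 leaves at most $M$ nodes on axis $i$ and increases $\Phi(\pi_\nu)$ by at most $\beta$.

*Proof of Lemma 3* The current marginal is a candidate for $p$, and $0\le H\le1$. This proves the second claim. For the first, let $(p,r)$ be a minimizer.

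*Optimality in $r$.* Put $K=(\rho_p(gg'))_{g,g'}$ and $X=K^{1/2}\operatorname{diag}(r)K^{1/2}$. The matrices $X$ and $S(\rho_p,r)$ have the same spectrum. Therefore
$$\delta_g:=\frac{\partial}{\partial r_g}\frac{\operatorname{tr}h(S)}L=\frac1L\big(K^{1/2}h'(X)K^{1/2}\big)_{gg}\in[0,1].$$
Let $\tilde r$ be the probability vector proportional to $e^{\lambda(\rho_p(g)-\pi(g))}/r_g$. Stationarity on the simplex says that $\tilde r_g/r_g-\delta_g$ does not depend on $g$. Its mean under $r$ is at most 1, so
$$\tilde r_g\le2r_g\quad\text{for all }g.\tag{5}$$

*Optimality in $p$.* Suppose that $p$ has more than $M$ positive entries. Fewer than $M/2$ entries exceed $2/M$. So there are $n>M/2+1$ nodes with $0<p_a\le2/M$. Apply Lemma 2 to these nodes with
$$m_a=\rho(G_r\mid x_i=a),\quad S_a=\rho(G_rG_r^\top\mid x_i=a),\quad P=S(\rho_p,r)+\tau I,\quad\alpha=\frac1{2\lambda^2L}.$$
For the resulting $z$, the vector $p+tz$ is a reweighting when $|t|$ is small. Holding $r$ fixed, we bound the second derivatives at $t=0$ of the three terms of the objective.

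1. Let $\Delta_g=\sum_az_a\rho(g\mid x_i=a)$. The first term has second derivative $\lambda^2\operatorname{Var}_{g\sim\tilde r}\Delta_g$. By (5), this is at most $2\lambda^2\sum_gr_g\Delta_g^2=2\lambda^2|m(z)|^2$.
2. Let $B=S(z)$. By the Daleckii-Krein formula [4], $\operatorname{tr}h(S(\rho_p,r)+tB)$ has second derivative $-\sum_{j,l}B_{jl}^2\frac{\log\mu_j-\log\mu_l}{\mu_j-\mu_l}$, where the quotient is $1/\mu_j$ if $\mu_j=\mu_l$. The logarithmic mean is at most the arithmetic mean, so the second term contributes at most $-\Gamma_P(B)/L$.
3. The third term contributes $-\beta M\sum_az_a^2/(1+Mp_a)^2\le-\beta M|z|^2/9$.

After substituting the bound of Lemma 2, the terms with $\Gamma_P$ cancel. The total is at most
$$\Big(\frac{1296\lambda^4L}n-\frac{\beta M}9\Big)|z|^2\le\Big(2592-\frac{24000}9\Big)\frac{\lambda^4L}M|z|^2<0.$$
This contradicts minimality. □

**Theorem 4 (Universal Resolution)** *For every program with $N$ sampled variables and any $d$ queries, there is a cube of resolution at most*
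$$M=\big\lceil2500\sqrt N\log^2(2d+1)/\varepsilon^2\big\rceil$$
*with $|\pi_\nu(g)-\pi(g)|\le\varepsilon$ for each query $g$.*

*Proof of Theorem 4* Run Algorithm 1 with $\lambda=4L/\varepsilon$. The initial cube is exact, so taking $r$ uniform shows that its potential is at most $2\log D+1\le3L$. Our choice of $M$ gives $N\beta\le24000\cdot256\,L/2500^2\le L$. Reweighting never adds nodes. By Lemma 3, the final cube has resolution at most $M$ and potential at most $4L$. Now apply (1). □

**Corollary 5 (Marginals)** *Every program has a cube of resolution $O(k^2\sqrt N\log^2(2N/\varepsilon)/\varepsilon^2)$ with $\mathrm{KS}_k(\pi_\nu,\pi)\le\varepsilon$.*

*Proof of Corollary 5* Let $J=\lceil2k/\varepsilon\rceil$, and divide each axis into $J$ intervals of posterior mass $1/J$. As queries, take the indicators of the nonempty events $x_I\le t$ with $|I|\le k$ whose thresholds are interval endpoints. There are at most $(NJ)^k$ of them. Any event $x_I\le t$ with $|I|\le k$ lies between two such events, the smaller possibly empty, whose posterior masses differ by at most $k/J\le\varepsilon/2$. Apply Theorem 4 with accuracy $\varepsilon/2$. □

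## 4 Optimizations for Structured Programs

**Many Local Variables.** AQUA sums out a local variable when it leaves scope, so that it does not enlarge the tensors. We show that such structure also reduces the resolution. Suppose that $f$ is a product of nonnegative factors, and join two variables if some factor depends on both. The *treewidth* of the program is the treewidth of this graph. Every cube posterior factorizes over the same graph.

**Theorem 6 (Resolution under Bounded Treewidth)** *Suppose that the program has treewidth at most $w$, and that each of $d$ queries depends on at most $k$ variables. Then some cube of resolution*
$$O\big((w+1)k^2\log^4(2N)\log^2(2d)/\varepsilon^2\big)$$
*answers all of them within $\varepsilon$. In particular, resolution $O((w+1)k^4\log^6(2N/\varepsilon)/\varepsilon^2)$ suffices for $\mathrm{KS}_k\le\varepsilon$.*

*Proof of Theorem 6* Start from the cube of Lemma 1, and let $L=\log(2d+1)$.

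*Blocks.* Any nonempty set $C$ of variables has a partition $(T,C_1,C_2)$ with $|T|\le w+1$, with $|C_1|,|C_2|\le2|C|/3$, and with no edge between $C_1$ and $C_2$ [5]. Apply this recursively, starting from $[N]$. The recursion has $\ell\le1+\log_{3/2}N$ levels. We reweight each axis once, visiting $T$ first, then $C_1$ recursively, then $C_2$.

Call each nonempty set $C$ or $T$ in the recursion a *block*. The variables of a block are visited consecutively, and each variable lies in at most $\ell+1$ blocks. The *guard* of a separator $T$ is $T$ itself. The guard of a set $C$ is the union of the separators of its proper ancestors. Each guard has at most $b=(w+1)\ell$ variables.

Let $\lambda=6k\ell L/\varepsilon$. When we enter a block with guard $B$, let $\rho^0$ be the current posterior and put $\hat g(x_B)=\rho^0(g\mid x_B)$. Attach to the block the potential
$$F(\rho)=\log\sum_{g}e^{\lambda(\rho(\hat g)-\rho^0(\hat g))}+\frac1b\operatorname{Ent}(\rho_B).$$
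Here $g$ ranges over the signed queries, and $\operatorname{Ent}(\rho_B)$ is the Shannon entropy of $x_B$. Each variable has at most $d+1$ values, so $F(\rho^0)\le2L$.

*One axis.* Consider the reweightings of axis $i$ that increase the potential of no block containing $i$. They form a nonempty compact set. Choose $p$ in this set to maximize $|p|^2$. We claim that
$$|\operatorname{supp}p|\le1+(\ell+1)(1+\lambda^2b).\tag{6}$$

Let $z$ have sum zero and be supported on $\operatorname{supp}p$. Fix a block containing $i$, and let $\Delta$ be the rate at which $z$ changes the law $\sigma=(\rho_p)_B$. Then $\Delta$ is linear in $z$ and supported on $\operatorname{supp}\sigma$. For a probability vector $\tilde r$ that does not depend on $z$, the second derivative of $F$ along $z$ is at most
$$\lambda^2\sum_g\tilde r_g\,\Delta(\hat g)^2-\frac1b\|\Delta\|^2,\qquad\text{where }\|\Delta\|^2=\sum_y\frac{\Delta(y)^2}{\sigma(y)}.$$
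With respect to this norm, the form $\sum_g\tilde r_g\Delta(\hat g)^2$ has trace $\sum_g\tilde r_g\,\sigma(\hat g^2)\le1$. It therefore has at most $\lambda^2b$ eigenvalues of size at least $1/(\lambda^2b)$.

Require $\Delta$ to be orthogonal to the corresponding eigenvectors, and require the first derivative of $F$ to vanish. Then either $\Delta=0$ and $F$ is constant along $z$, or the second derivative is negative. In both cases $F(\rho_{p+tz})\le F(\rho_p)$ for small $|t|$. If (6) failed, some nonzero $z$ would meet these linear conditions for all the blocks. Both $p+tz$ and $p-tz$ would be admissible, and one would have larger norm than $p$. This proves (6), and with it the bound on the resolution.

*Accuracy.* Within a block, $F\le2L$, so each $\rho(\hat g)$ moves by at most $2L/\lambda$. The current posterior is $\rho^0$ times a function of the block's variables. If the block is a separator, it follows that $\rho(g)=\rho(\hat g)$. The same holds if the block is a set $C$ containing no variable of $g$, because $x_C$ is conditionally independent of the other variables given the guard.

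At most $k\ell$ of the sets $C$ contain a variable of a nonconstant query $g$. Their separators, together with their children that contain no variable of $g$, partition $[N]$ into at most $3k\ell$ blocks of these two kinds. The error on $g$ is thus at most $6k\ell L/\lambda=\varepsilon$. The last statement follows by using the queries of Corollary 5. □

For fixed $w$, $k$ and $\varepsilon$, the factor tables of this cube have total size $N\operatorname{polylog}N$, once factors with the same variables are merged. Variable elimination then computes any $k$-variable marginal in $N\operatorname{polylog}N$ arithmetic operations.

## 5 Worst-Case Methodology

We now construct programs that need resolution $\sqrt N/\varepsilon^2$. Fix $\eta=10^{-6}$.

**Rigid Sign Vectors.** We need sign vectors that remain spread over almost all directions after a few entries of each are changed. This is a metric form of matrix rigidity [6].

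**Lemma 7 (Rigidity)** There is a constant $\gamma>0$ with the following property. Let $m$ be sufficiently large, $n\ge m^2$ and $\ell=\lceil\eta m\rceil$. Then there are $\sigma_1,\dots,\sigma_n\in\{\pm1\}^m$ such that, for every $m\times\ell$ matrix $U$ with orthonormal columns, at least $3n/4$ indices $i$ satisfy
$$|U^\top(\sigma_i-y)|\ge\sqrt\ell/4\quad\text{whenever }|y|\le m\text{ and }|\operatorname{supp}y|\le\gamma m.$$

*Proof of Lemma 7* Take independent uniform signs, let $\gamma\le\eta/2$, and first fix $U$. For a set $T$ of $\lfloor\gamma m\rfloor$ coordinates, let $\Pi_T$ be the orthogonal projection onto the vectors in the range of $U$ that vanish on $T$. Its rank is at least $\ell/2$. For $y$ supported on $T$ we have $|U^\top(\sigma_i-y)|\ge|\Pi_T\sigma_i|$.

The mean of $|\Pi_T\sigma_i|^2$ is the rank of $\Pi_T$. The Hanson-Wright inequality [7] gives $\Pr(|\Pi_T\sigma_i|^2<\ell/4)\le2e^{-c_0\ell}$ for an absolute constant $c_0>0$. Call $i$ *bad* if this event occurs for some $T$. Choose $\gamma$ so small that the number of sets $T$ is at most $(e/\gamma)^{\gamma m}\le e^{c_0\ell/2}$. For large $m$, more than $n/4$ indices are bad with probability at most
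$$2^n(2e^{-c_0\ell/2})^{n/4}\le e^{-c_0\ell n/16}.$$

The matrices $U$ have a $1/(8m)$-net in operator norm of size at most $(17m)^{m\ell}$. Since $n\ge m^2$, a union bound gives signs for which every matrix in the net has at most $n/4$ bad indices. The other indices satisfy the desired inequality with $\sqrt\ell/2$ in place of $\sqrt\ell/4$. Passing from the net to an arbitrary $U$ costs at most $2m/(8m)\le\sqrt\ell/4$. □

**Benchmarks.** Let $N$ be large and $N^{-1/2}\le\varepsilon\le\eta$. Let $K$ be the largest power of two with $\varepsilon\sqrt K\le\eta$. Let $W$ be a $K\times K$ Hadamard matrix whose first row consists of ones. Put
$$m=\Big\lfloor\frac{\eta\sqrt N}{100}\Big\rfloor,\quad n=\frac{1024m^2}\eta,\quad s=\frac{3072m}{\eta^2},\quad K_0=\min\Big(K,\Big\lfloor\frac N{8m}\Big\rfloor\Big),\quad R=K_0m.$$
Since $K\le\eta^2N$, we have $K/R\le16\eta^2$ for large $N$. With the signs of Lemma 7 and the standard basis vectors $e_a$, define
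$$v_{i,a}=\tfrac14\big(\sigma_{i,a}e_a-\sigma_i/m\big)\qquad(i\in[n],\ a\in[m]).$$
Then $\sum_av_{i,a}=0$ and $\|v_{i,a}\|_1\le1/2$.

We first describe a discrete model, whose values we call *letters*.

1. A *label* $\kappa$ is uniform on $[K]$.
2. *Bits* $u_{j,l}\in\{\pm1\}$, for $j\in[m]$ and $l\in[s]$, are independent and uniform. Put $\theta_j=s^{-1/2}\sum_lu_{j,l}$, and condition on $|\theta_j|\le1$ for all $j$.
3. For each $t\in[K]$, two *tags* both equal $W_{t\kappa}$.
4. For each $i\in[n]$, a *probe* equals $(\kappa,a)$ with probability $(1+\langle v_{i,a},\theta\rangle)/m$.
5. For each $(t,j)\in[K_0]\times[m]$, two twin *readouts* take values $\pm1$ with mean $W_{t\kappa}\theta_j/2$.

Probes and readouts are independent given the label and the bits. The number of variables is $1+ms+2K+n+2R\le N$, and we pad with constants to reach $N$.

To make the model continuous, code the letters as integers, keeping the values $\pm1$. Add independent symmetric triangular noise on $[-1/2,1/2]$ to each variable. The resulting density $f$ is Lipschitz and compactly supported, as the guarantee in [1] requires. It is the density of a polynomial-size program with exactly $N$ sampled variables. This program samples each variable from a mixture of triangular distributions, recovers its letter by comparisons, and multiplies by the factors above.

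Under $\pi$, the $\theta_j$ are independent, symmetric and independent of $\kappa$. Readouts with different indices $(t,j)$ therefore have product of mean zero. As $s\to\infty$, $\mathbb E\theta_j^2$ tends to $0.291\ldots$, the variance of a standard normal conditioned on $[-1,1]$. So for large $N$, the product of two twin readouts has mean at least $1/16$.

## 6 Worst-Case Evaluation

### 6.1 Resolution/Accuracy Lower Bound

Whatever weights a cube assigns, the law of $\theta$ given the label stays approximately log-concave. Each coarse probe adds curvature to it. We convert this into a variance bound by the method of Maurey [8], using the discrete Prékopa-Leindler inequality [9, 10]. That inequality states that if $f_1,\dots,f_4:\mathbb Z^m\to[0,\infty)$ satisfy
$$f_1(x)f_2(y)\le f_3\big(\lfloor\tfrac{x+y}2\rfloor\big)f_4\big(\lceil\tfrac{x+y}2\rceil\big)\quad\text{for all }x,y,$$
then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.

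**Lemma 8 (Variance Loss)** Let $s\ge2$. For $x\in\{0,\dots,s\}^m$ put $\theta_j=(2x_j-s)/\sqrt s$, and consider a distribution
$$\mu(x)\propto\prod_{j=1}^mA_j(x_j)\prod_{i=1}^n(1+\langle b_i,\theta\rangle),\qquad\|b_i\|_1\le1/2.$$
Suppose that each sequence $A_j(x)/\binom sx$ is log-concave, and that its support is an integer interval on which $|\theta_j|\le1$. With $Q=\sum_ib_ib_i^\top$,
$$\operatorname{tr}\operatorname{Cov}_\mu(\theta)\le8\operatorname{tr}(I+Q)^{-1}+16(2n+m)/s.$$

*Proof of Lemma 8* The second difference of $-\log\binom sx$ is at least $\frac1{x+1}+\frac1{s-x+1}\ge\frac2s$. The second difference of $\theta_j^2/4$ equals $2/s$. Hence $A_j(x_j)e^{\theta_j^2/4}$ is log-concave.

Take $x,y$ in the support of $\mu$, and let $x^-,x^+$ be their midpoint rounded down and up. These also lie in the support. In $\theta$-coordinates the two pairs are $\bar\theta\pm\Delta$ and $\bar\theta\pm\zeta$, where $\|\zeta\|_\infty\le s^{-1/2}$. We bound $\mu(x)\mu(y)/(\mu(x^-)\mu(x^+))$ factor by factor.

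- The sequences $A_je^{\theta_j^2/4}$ contribute at most 1.
- The factor $e^{-|\theta|^2/4}$ contributes at most $\exp(-|\Delta|^2/2+m/(2s))$.
- With $c_i=1+\langle b_i,\bar\theta\rangle\in[1/2,3/2]$, the $i$-th linear factor contributes
$$\frac{1-\langle b_i,\Delta\rangle^2/c_i^2}{1-\langle b_i,\zeta\rangle^2/c_i^2}\le\exp\Big(-\frac49\langle b_i,\Delta\rangle^2+\frac2s\Big).$$

Put $V=(I+Q)^{-1}$ and $E_0=(2n+m)/s$. The whole ratio is at most $\exp(E_0-\Delta^\top V^{-1}\Delta/4)$. For every $\xi\in\mathbb R^m$ we have $2\langle\xi,\Delta\rangle\le\Delta^\top V^{-1}\Delta/4+4\xi^\top V\xi$. Apply the discrete Prékopa-Leindler inequality with $f_1=\mu e^{\langle\xi,\theta\rangle}$, $f_2=\mu e^{-\langle\xi,\theta\rangle}$, and multiples of $\mu$ for $f_3,f_4$. For independent $\theta,\theta'\sim\mu$, it gives
$$\mathbb E\,e^{\langle\xi,\theta-\theta'\rangle}\le\exp(E_0+4\xi^\top V\xi).$$
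Average over $\xi\sim\mathcal N(0,I/16)$. Since $V\preceq I$,
$$\mathbb E\,e^{|\theta-\theta'|^2/32}\le e^{E_0}\det(I-V/2)^{-1/2}\le e^{E_0+\operatorname{tr}V/2}.$$
The claim follows from Jensen's inequality and $\mathbb E|\theta-\theta'|^2=2\operatorname{tr}\operatorname{Cov}_\mu(\theta)$. □

**Theorem 9 (Resolution Lower Bound)** *There is a constant $c>0$ with the following property. For all sufficiently large $N$ and all $N^{-1/2}\le\varepsilon\le10^{-6}$, consider the program of Section 5. If a cube and a decoding achieve $\mathrm{KS}_2\le\varepsilon$, then at least $cN$ axes have at least $c\sqrt N/\varepsilon^2$ nodes each.*

*Proof of Theorem 9* Let $M=\eta\gamma Km/4$. Then $M=\Omega(\sqrt N/\varepsilon^2)$ and $n=\Omega(N)$. It suffices to derive a contradiction from the assumption that at least $3n/4$ probes have at most $M$ nodes.

Under the cube, the letters follow the discrete model reweighted by a product $\prod_i\omega_i$. Here $\omega_i$ is a nonnegative function of the $i$-th letter, with no more nonzero values than axis $i$ has nodes. Given the letters, the decoded values are independent, and each depends only on its own letter. All means below refer to this distribution.

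Write $\operatorname{sgn}x=1-2\cdot\mathbf 1[x\le0]$. As $\mathrm{KS}_2\le\varepsilon$, the mean of a decoded sign is within $2\varepsilon$ of its value under $\pi$. The mean of a product of two decoded signs is within $8\varepsilon$.

*The label is nearly uniform.* Let $p$ be the law of $\kappa$, and fix $t>1$. Given $\kappa$, the decoded signs of the two tags of row $t$ are independent. Their conditional means $\chi,\chi'\in[-1,1]$ are functions of $W_{t\kappa}$. From $\mathbb E\chi\chi'\ge1-8\varepsilon$ we get
$$\mathbb E|\operatorname{sgn}\chi-\chi|=\mathbb E(1-|\chi|)\le8\varepsilon.$$
Together with $|\mathbb E\chi|\le2\varepsilon$, this gives $|\mathbb E\operatorname{sgn}\chi|\le10\varepsilon<1$. So $\operatorname{sgn}\chi$ is not constant, and must equal $\pm W_{t\kappa}$. Thus $|(Wp)_t|\le10\varepsilon$ for all $t>1$. By Parseval's identity, $p$ is within $10\varepsilon$ of uniform in Euclidean norm, and hence within $10\varepsilon\sqrt K\le10\eta$ in $\ell_1$.

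*Most labels have few nodes.* Call a probe *coarse* for a label if it gives nonzero weight to at most $\gamma m$ letters with that label. Call a label *starved* if at least $n/2$ probes are coarse for it. A label that is not starved uses more than $\gamma m$ nodes on more than $n/4$ of the probes that have at most $M$ nodes. There are therefore at most $4M/(\gamma m)=\eta K$ such labels. Their total mass under $p$ is at most $11\eta$.

*A starved label has little variance.* Condition on a starved label $\kappa$ of positive mass, and sum out the tags, probes and readouts. The tags contribute constants. Each readout contributes a positive affine function of one $\theta_j$. Probe $i$ contributes a multiple of $1+\langle b_i,\theta\rangle$, where
$$b_i=\sum_a\bar\omega_i(a)v_{i,a}=\frac{y_i-\sigma_i}{4m},\qquad y_{i,a}=m\,\sigma_{i,a}\bar\omega_i(a),$$
and $\bar\omega_i$ is the probability vector proportional to $\omega_i(\kappa,\cdot)$.

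The total weight of having $x$ positive bits in group $j$ is the coefficient of $z^x$ in $\prod_l(\omega_{j,l}(-1)+\omega_{j,l}(1)z)$. These coefficients have interval support, and by Newton's inequalities they are log-concave after division by $\binom sx$. The restriction $|\theta_j|\le1$ and the readout factors preserve both properties. So Lemma 8 applies.

Let the columns of $U$ be orthonormal eigenvectors for the $\ell=\lceil\eta m\rceil$ smallest eigenvalues of $Q$. At least $n/4$ probes are coarse and satisfy the conclusion of Lemma 7 for $U$. For each of them, $|y_i|\le m$ and $|\operatorname{supp}y_i|\le\gamma m$. Hence
$$\operatorname{tr}(U^\top QU)\ge\frac n4\cdot\frac{\ell}{16}\cdot\frac1{16m^2}=\frac\ell\eta .$$
All the remaining eigenvalues are then at least $1/\eta$, so $\operatorname{tr}(I+Q)^{-1}\le\ell+\eta m\le3\eta m$. Also $(2n+m)/s\le3n/s=\eta m$. Lemma 8 gives $\operatorname{tr}\operatorname{Cov}(\theta\mid\kappa)\le40\eta m$. For any other label this trace is at most $m$, so
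$$\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid\kappa)\le51\eta m.\tag{7}$$

*The readouts detect the loss.* Take the first readout of each twin pair. Let $\psi\in[-1,1]^R$ list the conditional means of their decoded signs given the label and the bits. Twins are conditionally independent, and the product of their decoded signs has mean at least $1/16-8\varepsilon\ge1/32$. So $\mathbb E|\psi_{t,j}|\ge1/32$ for each $(t,j)$, and
$$\mathbb E|\psi|^2\ge R/1024.\tag{8}$$

Reweighting turns a readout's mean $\phi=W_{t\kappa}\theta_j/2$ into $(a+\phi)/(1+a\phi)$ for a constant $a\in[-1,1]$. This map has derivative at most 4 on $[-1/2,1/2]$. Decoding then applies an affine map whose slope is at most 1 in absolute value. Given $\kappa$, the coordinate $\psi_{t,j}$ is therefore a 2-Lipschitz function of $\theta_j$. By (7),
$$\mathbb E\operatorname{tr}\operatorname{Cov}(\psi\mid\kappa)\le204\eta R.$$

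Finally, let $B=\mathbb E\big[\mathbb E(\psi\mid\kappa)\mathbb E(\psi\mid\kappa)^\top\big]$. This matrix has rank at most $K$, and $0\preceq B\preceq\mathbb E\psi\psi^\top$. Each off-diagonal entry of $\mathbb E\psi\psi^\top$ is the mean product of the decoded signs of two readouts with different indices, so it is at most $8\varepsilon$ in absolute value. Thus
$$\operatorname{tr}B\le\sqrt K\,\|\mathbb E\psi\psi^\top\|_F\le\sqrt K\big(\sqrt R+8\varepsilon R\big)\le12\eta R.$$
Adding the last two bounds gives $\mathbb E|\psi|^2\le216\eta R<R/1024$, contradicting (8). □

### 6.2 Estimating Single Variables

The experiments in [1] measure the error of one variable at a time. That metric cannot detect the obstruction above, so pairs are the first case in which it appears.

**Proposition 10** *Every program has a cube of resolution at most $1+2\log(2N)/\varepsilon^2$ with $\mathrm{KS}_1\le\varepsilon$.*

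*Proof of Proposition 10* Let $M=1+\lfloor2\log(2N)/\varepsilon^2\rfloor$. By the Dvoretzky-Kiefer-Wolfowitz inequality and a union bound, there are points $x^1,\dots,x^M$ with $f(x^j)>0$ whose empirical distribution has $\mathrm{KS}_1$ error at most $\varepsilon/2$. Use their coordinates as nodes, with weights $\nu_i=e^{\varphi_i}$. As in matrix scaling, consider
$$\log Z_\nu-\frac1M\sum_{j,i}\varphi_i(x_i^j).$$
This smooth function of $\varphi$ is at least $M^{-1}\sum_j\log f(x^j)$, so its gradient takes arbitrarily small values. The gradient is the difference between the marginals of $\pi_\nu$ and the empirical marginals. □

## 7 Related Work

**Quantized Inference.** AQUA [1] supplies the representation studied here. It proves convergence for equal intervals and Lipschitz densities, and adapts the intervals heuristically. Posterior-dependent discretization goes back at least to Kozlov and Koller [11]. GuBPI [12] computes guaranteed posterior bounds from intervals, HyBit [13] compiles binary discretizations of a class of densities, and Slice [14] discretizes programs by a type-directed transformation. These works give algorithms, which we do not. We know of no earlier work that determines the resolution of the best product grid for a general density.

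**Product-Form Sampling.** Tensor Monte Carlo [15] and product-form estimators [16] sum over all combinations of per-variable samples. Their accuracy depends on how well the proposal matches the posterior, as it does for ordinary importance sampling [17]. Theorem 9 applies to every realization of such an estimator whose proposal weights factor over the individual variables, however the proposal was tuned.

**Sparse Approximation.** Lemma 1 is a direct use of classical cubature theory [3]. Sampling also sparsifies product distributions, as in results on small-support equilibria of games [18]. There the approximated distribution is itself a product. Here it is multiplied by an arbitrary density and normalized, and the dependence on $N$ becomes polynomial.

**Proof Techniques.** Bounding a support through second-order optimality resembles the perturbation method of Gohari and Anantharam [19]. Simplifying a measure by successive reweightings is the idea of localization [20, 21]. The extremal distribution in Lemma 2 is a variant of Lewis's change of density [22]. To our knowledge, Lemma 2, its use with the potential of Definition 4, and the reduction from rigidity to resolution are new.

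## 8 Conclusion

The resolution that a well-chosen cube needs can be bounded without reference to smoothness, tails or evidence. For pairwise marginals, large $N$ and $N^{-1/2}\le\varepsilon\le10^{-6}$, its worst-case value lies between $\Omega(\sqrt N/\varepsilon^2)$ and $O(\sqrt N\log^2(N/\varepsilon)/\varepsilon^2)$. Bounded treewidth replaces $\sqrt N$ by a polylogarithm. We leave open the logarithmic gap, the optimal dependence on treewidth, and the question of when such cubes can be found efficiently.
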